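# The critical accuracy for correcting misclassification bias under concept drift without new annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistics based on a classifier are corrected for misclassification bias by means of a confusion matrix, which is estimated from an annotated test set. Concept drift makes that matrix obsolete, and the accepted remedy is to keep annotating. We investigate when a single test set is enough, under three assumptions. First, every period supplies unlabelled batches that share their class-conditional distributions and have a full-rank matrix of base rates. Second, these distributions change little per period, although the total change is unrestricted. Third, the set of confusion matrices that retraining could attain stays within a small distance $\varepsilon$ of the original set. The classes may overlap everywhere.

We prove that the classifier can then be retrained without labels so that it approximately keeps its original confusion matrix, provided that a multiclass version $\kappa$ of its Youden index exceeds a critical value. In the worst case, that value is $0$ for two classes and exactly $1/2$ for every larger number of classes. In the latter case the error in the base rates, apart from sampling errors, is at most $C\varepsilon/(\kappa-1/2)$, with $C$ independent of the numbers of classes and periods. Below $1/2$ the base rates can be unidentifiable, even if $\varepsilon=0$ and the drift is arbitrarily slow. If classifiers may abstain, the order of the error bound is optimal as well. The proof rests on a dimension-free rigidity inequality for sets of nonnegative matrices.

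**Keywords:** *Machine learning, output quality, concept drift, misclassification bias, unlabelled data, critical accuracy*

## 1 Introduction

National statistical institutes (NSIs) use classifiers to estimate how many enterprises, buildings or persons belong to each of several classes. Counting the predicted classes gives biased estimates of these base rates (Bross, 1954; Forman, 2005). The bias can be corrected if the confusion matrix of the classifier is estimated from a manually annotated test set (Kloos et al., 2020).

Annotation is expensive, so an NSI would like to use one test set for many years. Meertens et al. (2021) analysed that situation under *prior probability shift*, where the base rates change but the feature distribution within each class does not. They showed that the calibration estimator becomes biased, whereas the misclassification estimator, which inverts the confusion matrix, remains consistent. Further estimators and error bounds for this setting were given by Lipton et al. (2018), Vaz et al. (2019) and Kloos (2021).

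However, Meertens et al. regard the confusion matrix as stable only over a short period. Websites, cameras and language change, and with them the error rates of a fixed classifier. They therefore conclude that annotation has to continue over the long term, and they ask for methods that handle other types of concept drift and adapt from unlabelled data only. Experiments confirm that existing correction methods deteriorate under more general drift (González et al., 2023). If nothing is assumed except that the drift is slow, even monitoring the accuracy requires labels at a positive rate (Ginart et al., 2022).

Two lines of research come closest to an answer. The first is gradual domain adaptation, in which a classifier is retrained on its own predictions. Its general error bounds grow with the number of periods, exponentially in Kumar et al. (2020) and linearly in Wang et al. (2022). Kumar et al. avoid this growth for two isotropic Gaussian classes.

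The second line recovers classes from several unlabelled mixtures. It relies on special structure in the class distributions. Examples are joint irreducibility (Katz-Samuels et al., 2019), regions in which only one class occurs (Roberts et al., 2022), a scattering condition (Huang et al., 2016) and independence between features (Hui and Walter, 1980; Kanamori et al., 2026). A related approach assumes a parametric form for the change in the features (Zhang et al., 2013).

In this paper, we also use several unlabelled mixtures per period, but we require none of this structure. Instead of assuming that a *fixed classifier* keeps its error rates, we assume that the *task* keeps its difficulty. More precisely, the confusion matrices that could be attained by retraining, if labels were available, should remain approximately the same. Comparing statistical problems through their attainable errors goes back to Blackwell (1953). Our assumption includes prior probability shift, and it also allows drift that makes the original classifier useless.

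We show that, under this assumption and slow drift, the retraining can be carried out without labels and without any accumulation of error. With three or more classes, this is guaranteed only above a critical accuracy. We determine that accuracy exactly, and it turns out not to depend on the number of classes. The results are statistical, and we do not claim that the method is computationally efficient.

Section 2 describes the setting and the method and states the three theorems. Section 3 gives their consequences for output quality and describes the boundary beyond which new annotations are needed. Section 4 concludes. The theorems are proved in Appendix A.

## 2 Methods

For a matrix $M$ we write $\|M\|=\max_k\sum_j|M_{kj}|$, and $d$ denotes the corresponding Hausdorff distance between sets of matrices. A matrix is *stochastic* if it is nonnegative and has unit row sums. The column vector of ones is $\mathbf 1$. The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

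### 2.1 The production process

There are $K\ge2$ classes. In period $t=0,1,2,\dots$, the features of class $k$ have distribution $F_{t,k}$ on a measurable space $\mathcal X$.

A *classifier* is a bounded measurable map $h:\mathcal X\to[0,\infty)^K$. It is *hard* if its values are standard basis vectors. The definition also covers probabilistic classifiers, and classifiers that abstain on some objects, the remaining counts being grossed up by a constant factor. Let $\mathcal H$ be the family from which the NSI can choose. The confusion matrix of $h$ and the *attainable set* in period $t$ are
$$
P_t(h)_{kj}=\int h_j\,dF_{t,k},\qquad \mathcal C_t=\{P_t(h):h\in\mathcal H\}.
$$
For two classes, $\mathcal C_t$ corresponds to the set of attainable points in the ROC plane.

In period $0$, the NSI has a classifier $h_0\in\mathcal H$ whose confusion matrix $P=P_0(h_0)$ is stochastic. A test set provides an estimate $\widehat P$ of $P$. No annotations are made afterwards.

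Each period contains $R\ge K$ unlabelled *batches*, for example the regions of a country or the months of a year. The rows of the stochastic $R\times K$ matrix $A_t$ are the base rates of the batches, and the aim is to estimate $A_t$. For every $h$, the NSI can compute the $R\times K$ matrix $\widehat Q_t(h)$ whose rows are the averages of $h$ over the batches. We write $\widehat{\mathcal Q}_t=\{\widehat Q_t(h):h\in\mathcal H\}$.

We make three assumptions for all $t$.

**(A1) Prior probability shift within a period.** We have $\sup_h\|\widehat Q_t(h)-A_tP_t(h)\|\le\zeta$, and $A_t$ has a left inverse of norm at most $\Gamma$.

**(A2) Gradual drift between periods.** We have $\sup_h\|P_{t+1}(h)-P_t(h)\|\le\eta$.

**(A3) Stable difficulty.** We have $\varepsilon_t:=d(\mathcal C_t,\mathcal C_0)\le\varepsilon$.

The tolerance $\zeta$ accounts for sampling error and for small differences between the class distributions of the batches. Subject to (A1), the base rates may change arbitrarily between periods.

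We measure accuracy by the *Youden index*
$$
\kappa(P)=\min\Big\{\frac{\|\delta P\|_1}{\|\delta\|_1}:\ \delta\in\mathbb C^K\setminus\{0\},\ \sum_k\delta_k=0\Big\},
$$
where $\delta$ is a row vector. It is the smallest fraction of a drift $\delta$ in the base rates that remains visible in the predicted classes. Complex vectors represent cyclic drifts. The index has three useful properties.

- For two classes labelled $0$ and $1$, it equals $|p_{00}+p_{11}-1|$.
- If all diagonal entries are at least $p$, then $P=pI+(1-p)S$ with $S$ stochastic. Hence $\kappa(P)\ge2p-1$.
- If all diagonal entries equal $p\ge1/K$ and the errors are spread evenly, then $\kappa(P)=(Kp-1)/(K-1)$.

### 2.2 Retraining without labels

Mixing the classes transforms all confusion matrices by the same linear map, a fact used for two classes by Menon et al. (2015). By (A1) and (A3), the observable set $\widehat{\mathcal Q}_t$ is therefore approximately a linear image of $\mathcal C_0$. The method aligns it with the set observed in period $0$. It then selects the classifier that occupies the former position of $h_0$.

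Let $\kappa>0$ be a known lower bound for $\kappa(P)$, and put $\mu=1+2/\kappa$. Let $\mathcal L$ be the set of real $K\times R$ matrices with unit row sums and norm at most $2\mu\Gamma$. Fix a radius $\tau>0$.

In period $0$, choose $L_0\in\mathcal L$ to minimise $\|L\widehat Q_0(h_0)-I\|$. In each period $t\ge1$, take three steps.

1. **Align.** Among the $L\in\mathcal L$ with $\|L\widehat Q_t(h_{t-1})-I\|\le\tau$, choose $L_t$ to minimise $d(L\widehat{\mathcal Q}_t,L_0\widehat{\mathcal Q}_0)$.
2. **Retrain.** Choose $h_t\in\mathcal H$ to minimise $\|L_t\widehat Q_t(h)-I\|$. If Step 1 has no feasible point, keep $h_t=h_{t-1}$.
3. **Correct.** Publish a stochastic matrix $\widehat A_t$ that minimises $\|A\widehat P-\widehat Q_t(h_t)\|$ over stochastic $A$.

We take $\zeta>0$, and each minimisation only has to be carried out to within $\Gamma\zeta$ of the infimum. Step 3 is the misclassification estimator $\widehat Q_t(h_t)\widehat P^{-1}$, constrained to give valid base rates. It is the only step that uses the test set.

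### 2.3 Theoretical results

The alignment can fail if the attainable set has an approximate linear symmetry close to the identity. The first theorem shows that a single sufficiently accurate element excludes this, whatever the rest of the set looks like.

**Theorem 1 (rigidity).** *Let $\mathcal C$ be any set of nonnegative $K\times K$ matrices that contains a stochastic matrix $P$ with $\kappa(P)\geq\kappa>0$. Let $B$ be a real matrix with*
$$
B\mathbf 1=\mathbf 1,\qquad b:=\|B-I\|\le\tfrac12,\qquad d(B\mathcal C,\mathcal C)\le\varepsilon .
$$
*Then, for an absolute constant $C$,*
$$
\big(\kappa-\tfrac12\big)\,b\le C(\varepsilon+b^3).
$$
*If $K=2$, then also $b\le C\varepsilon/\kappa^2$.*

*Proof.* See Appendix A. ∎

Rigidity leads to the main result.

**Theorem 2 (one test set suffices).** *There are absolute constants $c_0,c,C>0$ with the following property. Let $K\ge3$ and $\kappa(P)\ge\kappa>1/2$. Put $\Delta=\kappa-1/2$ and $\tau=c_0\sqrt\Delta$. Suppose that (A1)–(A3) hold with*
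$$
\eta\le c\sqrt\Delta,\qquad \varepsilon+\Gamma\zeta\le c\,\Delta^{3/2}. \tag{1}
$$
*Then, for every $t\ge1$,*
$$
\|P_t(h_t)-P\|\le C\,\frac{\varepsilon_t+\Gamma\zeta}{\Delta},\qquad
\|\widehat A_t-A_t\|\le C\Big(\|\widehat P-P\|+\frac{\varepsilon_t+\Gamma\zeta}{\Delta}\Big). \tag{2}
$$
*For $K=2$, the same holds for every $\kappa>0$, with $\Delta=1$ and with constants that depend only on $\kappa$.*

*Proof.* See Appendix A. ∎

We make three observations. First, the retrained classifiers behave as if prior probability shift held across all periods, which is why the original test set remains valid. Second, the bounds depend on neither the elapsed time nor the total drift. Of the quantities $\varepsilon_t$, only the current one appears. Third, the proof uses (A2) only to ensure that the classifier entering Step 1 has a confusion matrix within a small multiple of $\sqrt\Delta$ of $P$. After an abrupt break that respects the other assumptions, any classifier with that property restarts the method and restores (2).

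To state the lower bounds, we give the NSI more information. Suppose that it knows $\mathcal H$, $h_0$, $F_0$, $A_0$ and the exact feature distribution of every batch in every period. Consider all scenarios with $\kappa(P)=\kappa$ that satisfy (A1)–(A3) with $R=K$, $\Gamma=7$ and $\zeta=0$. The smallest worst-case error over all estimators is
$$
\mathcal R(\kappa,\eta,\varepsilon)=\inf_{\widehat A}\ \sup_{\text{scenarios}}\ \sup_t\ \mathbb E\|\widehat A_t-A_t\| .
$$

**Theorem 3 (sharpness).** *Let $K\ge3$, $0<\eta\le1$ and $0\le\varepsilon\le1$. There is an absolute constant $c>0$ such that the following hold.*

*(a) If $0<\kappa\le\frac12+\eta^2/150$, then $\mathcal R(\kappa,\eta,0)\ge\frac12$.*

*(b) If $\frac12<\kappa\le1$, then $\mathcal R(\kappa,\eta,\varepsilon)\ge c\min\{1,\varepsilon/(\kappa-\frac12)\}$.*

*(c) If $0<\kappa<\frac12$, then $\mathcal R(\kappa,\eta,0)\ge c(\frac12-\kappa)$, even if only families of hard classifiers are allowed.*

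*Proof.* See Appendix A. ∎

Parts (a) and (b) use classifiers that abstain. Part (c) shows that the critical value $1/2$ does not depend on allowing abstention.

## 3 Results

We first describe types of drift for which (A3) holds. We then bound the mean squared error, and finally we examine the boundary at the critical accuracy.

### 3.1 Types of drift that preserve the difficulty

*Drift in the confusion matrices.* It always holds that $\varepsilon_t\le\sup_h\|P_t(h)-P_0(h)\|$. In particular, prior probability shift gives $\varepsilon_t=0$.

*Unknown changes in the features.* Suppose that each $F_{t,k}$ is the image of $F_{0,k}$ under one map $\Phi_t$ with $\{h\circ\Phi_t:h\in\mathcal H\}=\mathcal H$. Then $P_t(h)=P_0(h\circ\Phi_t)$, so $\varepsilon_t=0$ however far $\Phi_t$ is from the identity. For linear classifiers, and for networks with an unrestricted affine first layer, this covers every invertible affine map. For decision trees, it covers increasing bijections of the individual features. The method does not estimate $\Phi_t$ and does not need to know its form.

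*Arbitrary drift of an easy task.* Suppose that the classifiers in $\mathcal H$ output probability vectors, and that $\mathcal H$ is closed under $h\mapsto hS$ for stochastic $S$. Suppose also that $\mathcal C_0$ and $\mathcal C_t$ each contain a matrix whose diagonal entries are at least $p$. Such a matrix $P'$ satisfies $\|P'S-S\|\le2(1-p)$ for every stochastic $S$. Hence $\varepsilon_t\le2(1-p)$, with no further relation between the two periods.

### 3.2 Mean squared error

Let $\mathcal H$ consist of hard classifiers. Let $v\geq1$ bound the VC dimension of the sets on which a classifier in $\mathcal H$ predicts a class from some subset of the classes. We assume the usual measurability conditions.

**Corollary 1.** *Suppose that each batch in periods $0,\dots,T$ consists of $N$ independent draws from the corresponding mixture of the $F_{t,k}$, and that each $A_t$ has a left inverse of norm at most $\Gamma$. Let $\widehat P$ be computed from $n$ independent objects of each class. Put*
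$$
\zeta=C\sqrt{\frac{v+\log(RTN)}{N}} .
$$
*If (A2), (A3) and (1) hold, with $\kappa$, $\Delta$ and $\tau$ as in Theorem 2, then*
$$
\mathbb E\max_{1\le t\le T}\|\widehat A_t-A_t\|^2\le C\Big(\frac Kn+\frac{\varepsilon^2+\Gamma^2\zeta^2}{\Delta^2}\Big).
$$

*Proof.* With probability at least $1-\beta$, empirical frequencies over a class of VC dimension at most $v$ are uniformly within $C\sqrt{(v+\log(1/\beta))/N}$ of their means (Boucheron et al., 2005). The $\ell_1$ distance between probability vectors is twice their largest difference over subsets. A union bound therefore gives (A1) for all $t\le T$ with probability at least $1-1/N$. On that event (2) applies. Outside it, the squared error is at most $4$.

The $\ell_1$ error of each row of $\widehat P$ has mean at most $\sqrt{K/n}$. By the bounded differences inequality, it exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$. A union bound over the rows gives $\mathbb E\|\widehat P-P\|^2\le CK/n$. ∎

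Thus, the length of the series and the complexity of $\mathcal H$ affect only the required number of unlabelled objects. They do not affect the required size of the test set.

In the setting of Meertens et al. (2021), there are two classes and two consecutive months with base rates $\alpha$ and $\alpha+\delta$. Taking these months as the batches gives $\|A_t^{-1}\|\le2/|\delta|$. The drift $\delta$ that biases the calibration estimator therefore also supplies the information needed for retraining.

### 3.3 The decision boundary

For two classes, every informative classifier can be maintained if $\eta$, $\varepsilon$ and $\Gamma\zeta$ are small enough. For $K\ge3$, with abstention allowed, Theorems 2 and 3 give the following boundary.

| Accuracy | Smallest worst-case error without new annotations |
|---|---|
| $\kappa-\frac12\le\eta^2/150$ | at least $1/2$, even for $\varepsilon=0$ |
| $\kappa-\frac12\ge C(\eta^2+\varepsilon^{2/3})$ | of exact order $\varepsilon/(\kappa-\frac12)$ |

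For $\varepsilon=0$, the error is zero in the second regime, and the largest tolerable drift per period has order $\sqrt{\kappa-1/2}$ near the critical value. We do not determine the error in the intermediate range $\varepsilon\ll\kappa-\frac12\ll\varepsilon^{2/3}$.

The condition $\kappa>1/2$ holds whenever every class is recognised with probability above $3/4$. For evenly spread errors, a probability above $(K+1)/(2K)$ is enough. For three classes this equals $2/3$, and the example in Theorem 3(a) shows that $2/3$ itself is not enough.

A simple example shows what changes at three classes. Let the feature be an angle $x$, with class densities proportional to $1+\cos(x-2\pi k/3)$. A rotated density is an affine combination of the three original ones. Hence a slow rotation of the features, with constant base rates, can produce the same data as a rotation of the base rates with constant features. Confusion matrices can follow such a rotation only while their rows stay inside the probability triangle. The critical value $1/2$ is the ratio of the inradius of that triangle to its circumradius. Theorem 1 shows that additional classes never allow a continuous symmetry at a higher index.

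## 4 Conclusions and Discussion

We investigated whether misclassification bias can be corrected indefinitely with one test set when the class distributions drift. Under (A1)–(A3), with sufficiently small tolerances, it can be done if the Youden index is positive for two classes, or exceeds $1/2$ for more classes. The value $1/2$ cannot be lowered. It is a worst-case threshold, so particular tasks below it may still be tractable.

The result has two implications for NSIs. First, drift in the features does not by itself force new annotation. In our setting, the additional error is governed by the change in the difficulty of the task. Second, an accurate initial classifier does more than reduce variance: above the critical value, it guarantees that unlabelled data can replace later test sets. Occasional audits remain useful, because (A1) and (A3) cannot be fully verified without labels.

Three questions remain for future research. The first is computational. The alignment step is a nonconvex problem, and an efficient algorithm with practical constants is needed. The second is to find the exact critical value in terms of the smallest diagonal entry of $P$, which our results place between $2/3$ and $3/4$. The third is what can be achieved with fewer batches than classes.

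## A Appendix

Column vectors carry the maximum norm, for which $\|\cdot\|$ is the operator norm over both $\mathbb R$ and $\mathbb C$. We write $|M|$ for the matrix of absolute values of the entries of $M$. Inequalities between matrices are entrywise. Recall that $\mu=1+2/\kappa$.

To prove Theorem 1, we need two lemmas.

**Lemma 1.** *Let $P$ be stochastic with $\kappa(P)\ge\kappa>0$. Every $r\in\mathbb C^K$ with $\|r\|\le1$ can be written as $r=Py+\gamma\mathbf 1$, with $\|y\|\le1/\kappa$ and $|\gamma|\le1+1/\kappa$. In particular, $P$ is invertible and $\|P^{-1}\|\le\mu$.*

*Proof.* Since $P\mathbf 1=\mathbf 1$, the matrix $P$ acts on the normed quotient space $\mathbb C^K/\mathbb C\mathbf 1$. The dual of this space consists of the zero-sum row vectors with the $\ell_1$ norm. By the definition of $\kappa(P)$, the adjoint map $\delta\mapsto\delta P$ has an inverse of norm at most $1/\kappa$. The same then holds for $P$ on the quotient, which gives $y$ and $\gamma$. Finally, $|\gamma|\le\|r\|+\|Py\|$ and $r=P(y+\gamma\mathbf 1)$. ∎

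**Lemma 2.** *In the setting of Theorem 1, suppose that $d(B\mathcal C,\mathcal C)<\varepsilon$. Then there are real matrices $E_j$, $j\in\mathbb Z$, such that $B^jP\ge E_j$ and*
$$
\|B^j\|\le\mu e^{4\mu\varepsilon|j|},\qquad
\|E_j\|\le2\mu\varepsilon|j|e^{4\mu\varepsilon|j|},\qquad
\|E_{j+1}-E_j\|\le b\|E_j\|+\varepsilon .
$$

*Proof.* Start from $S_0=P$. Using both directions of the Hausdorff distance, choose $S_j\in\mathcal C$ for all $j\in\mathbb Z$ such that $\|BS_j-S_{j+1}\|\le\varepsilon$. Put $E_j=B^jP-S_j$. Then $B^jP\ge E_j$, because $S_j\ge0$. Moreover, $E_0=0$ and $\|E_{j+1}-BE_j\|\le\varepsilon$, which gives the third bound.

For $j\ge0$, let $m_j=\max(\|B^j\|,\|B^{-j}\|)$. Iterating the recursion in either direction, and using $\|B^{-1}\|\le2$, yields
$$
\|E_{\pm j}\|\le2\varepsilon\sum_{0\le i<j}m_i .
$$
Each row of $B^{\pm j}P$ sums to one, and its negative entries have total absolute value at most $\|E_{\pm j}\|$. Hence $\|B^{\pm j}P\|\le1+2\|E_{\pm j}\|$, and Lemma 1 gives
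$$
m_j\le\mu\Big(1+4\varepsilon\sum_{0\le i<j}m_i\Big).
$$
By induction, $m_j\le\mu(1+4\mu\varepsilon)^j$. The first two bounds follow. ∎

### Proof of Theorem 1

By a limiting argument, we may assume that $d(B\mathcal C,\mathcal C)<\varepsilon$.

**Two classes.** The matrix $B$ has eigenvalues $1$ and $\lambda\in[\frac12,\frac32]$, and $B(B-I)=\lambda(B-I)$. For $j\ge1$, it follows that
$$
B^j-I=(1+\dots+\lambda^{j-1})(B-I),\qquad B^{-j}-I=-(\lambda^{-1}+\dots+\lambda^{-j})(B-I).
$$
One of these matrices has norm at least $jb$. Lemma 2 therefore gives $jb\le1+\mu e^{4\mu\varepsilon j}$. If $4\mu\varepsilon<1$, take $j=\lceil1/(4\mu\varepsilon)\rceil$ to obtain $b\le C\mu^2\varepsilon$. Otherwise that bound is trivial. Since $\mu\le3/\kappa$, the claim for $K=2$ follows.

**Any number of classes.** We may assume that $\kappa>1/2$ and $\varepsilon\le b$, as the inequality is trivial otherwise. Then $\mu\le5$, and all constants below are absolute.

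The powers of $B$ move $P$ along an almost nonnegative, oscillating path. A nonnegative band-limited function has a Fourier coefficient at its highest frequency of modulus at most half its mean. This principle is due to Fejér and to Boas and Kac (1945). We prove the approximate matrix version that we need. To keep the constants independent of $K$, we use approximate eigenvalues and the associated contour bound (cf. Trefethen and Embree, 2005).

*Step 1: the highest frequency.* Define $G=\log B$ by its power series. Then $G$ is real, $G\mathbf 1=0$ and $b/2\le\|G\|\le2b$. Put $\nu=80\varepsilon$. Lemma 2 implies that $\|e^{uG}\|\le Ce^{\nu|u|/4}$ for all real $u$. Taking Laplace transforms on either half-line gives
$$
\|(\lambda I-G)^{-1}\|\le C/\nu\qquad\text{if }|\operatorname{Re}\lambda|\ge\nu/2 .
$$

Let $\omega$ be the largest real number for which some $r\in\mathbb C^K$ satisfies $\|r\|=1$ and $\|Gr-i\omega r\|\le\nu$. Fix such a vector $r$. The vector $\mathbf 1$ shows that $\omega\ge\nu$, and clearly $\omega\le\|G\|+\nu\le C$.

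Since $G$ is real, the maximality of $\omega$ implies that $\|(ixI-G)z\|\ge\nu\|z\|$ for all $z$ and all real $x$ with $|x|\ge\omega$. Hence
$$
\|(\lambda I-G)^{-1}\|\le2/\nu\qquad\text{if }|\operatorname{Re}\lambda|\le\nu/2\text{ and }|\operatorname{Im}\lambda|\ge\omega .
$$

Now rescale by putting $H=G/\omega$ and $\theta=\nu/\omega\in(0,1]$. Then
$$
\|e^{sH}\|\le Ce^{\theta|s|}\quad(s\in\mathbb R),\qquad \|Hr-ir\|\le\theta. \tag{3}
$$
The spectrum of $H$ lies in the interior of the rectangle $D=\{|\operatorname{Re}\lambda|\le\theta/2,\ |\operatorname{Im}\lambda|\le1\}$. On the boundary of $D$, the resolvent of $H$ has norm at most $C/\theta$. Cauchy's formula gives
$$
\|f(H)\|\le C\theta^{-1}\max_D|f|\qquad\text{for every entire function }f. \tag{4}
$$

*Step 2: the frequency is at least of order $b$.* We adapt the arcsine argument of Bonsall and Crabb (1970). Let $X=\sinh(H/2)$. The binomial theorem and (3) give $\|X^j\|\le Ce^{\theta j}$. On $D$ we have $|\sinh(\lambda/2)|\le\sinh(\sqrt5/4)<0.6$, so (4) gives $\|X^j\|\le C\theta^{-1}0.6^j$. Using the first bound for $j\le1/\theta$ and the second for $j>1/\theta$, we obtain $\sup_j\|X^j\|\le C$.

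The Taylor coefficients of $\operatorname{arsinh}$ are absolutely summable, and $H/2=\operatorname{arsinh}X$. Thus $\|H\|\le C$, which implies
$$
b\le C\omega,\qquad \theta\le C\varepsilon/b. \tag{5}
$$

*Step 3: approximate nonnegativity over a whole cycle.* We claim that, for each $m\in\mathbb Z$, there is a single matrix $W_m\ge0$ such that
$$
e^{sH}P\ge-W_m\ \text{ for }|s-2\pi m|\le\pi,\qquad
\|W_m\|\le C(\theta+b^2)\rho_m, \tag{6}
$$
where $\rho_m=(1+|m|)e^{2\pi\theta|m|}$.

Put $u_0=2\pi m/\omega$, $\ell=\pi/\omega+1$ and $J=[u_0-\ell,u_0+\ell]$. As $\ell\le C/\omega$, we have $\varepsilon\ell\le C\theta$ and, by (5), $b\ell\le C$. For integers $j\in J$, Lemma 2 gives $\|E_j\|\le C\theta\rho_m$. Fix one such integer $j_0$ and set
$$
W'=|E_{j_0}|+\sum_{j,\,j+1\in J}|E_{j+1}-E_j| .
$$
Then $B^jP\ge E_j\ge-W'$ for all integers $j\in J$. The third bound of Lemma 2 gives
$$
\|W'\|\le C\theta\rho_m(1+2b\ell)+2\varepsilon\ell\le C\theta\rho_m .
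$$

By Taylor expansion about $u_0$, the second derivative of $u\mapsto e^{uG}P$ is bounded on $J$, entrywise in absolute value, by
$$
W''=\sum_{q\ge0}\frac{\ell^q}{q!}\,\big|G^{q+2}e^{u_0G}P\big| .
$$
This matrix satisfies $\|W''\|\le\|G\|^2e^{\ell\|G\|}\|e^{u_0G}\|\le Cb^2\rho_m$.

If $|u-u_0|\le\pi/\omega$, then the two integers neighbouring $u$ lie in $J$. Linear interpolation between them shows that $e^{uG}P\ge-W'-W''$. This proves (6).

*Step 4: the Fourier coefficient at the highest frequency.* Fix a nonzero, nonnegative Schwartz function of the form
$$
\psi(s)=\int_{-1/2}^{1/2}a(x)e^{ixs}\,dx .
$$
For instance, take the squared modulus of the Fourier transform of a smooth bump on $[-\frac14,\frac14]$. Let $\varphi$ be the probability density proportional to $\psi(s)e^{-\theta s^2}$. Its normalising factor is bounded, because $\theta\le1$. Since $|s|-s^2\le1/4$, we have
$$
\varphi(s)e^{\theta|s|}\le C(1+|s|)^{-4}. \tag{7}
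$$

For $l\in\mathbb Z$, define
$$
f_l(\lambda)=\int\varphi(s)e^{(\lambda-il)s}\,ds,\qquad M_l=f_l(H)P .
$$
Evaluating the Gaussian integral yields
$$
|f_l(\lambda)|\le C\theta^{-1/2}\max_{|x|\le1/2}\exp\Big(\frac{(\operatorname{Re}\lambda)^2-(\operatorname{Im}\lambda-l+x)^2}{4\theta}\Big).
$$
Together with (4), this gives
$$
|f_1(0)|\le C\theta,\qquad
\sum_{|l|\ge2}\|M_l\|\le C\theta^{-3/2}\sum_{l\ge2}e^{-(l-3/2)^2/(4\theta)}\le C\theta. \tag{8}
$$

Consider the continuous $2\pi$-periodic function
$$
\Pi(s)=2\pi\sum_{m\in\mathbb Z}\varphi(s+2\pi m)\,e^{(s+2\pi m)H}P .
$$
Its Fourier coefficients are the $M_l$, so $\Pi(s)=\sum_lM_le^{ils}$, with $M_{-1}=\overline{M_1}$. By (6) and (7), we have $\Pi(s)\ge-W$ for all $s$, where
$$
W=2\pi\sum_m\Big(\max_{|s|\le\pi}\varphi(s+2\pi m)\Big)W_m,\qquad \|W\|\le C(\theta+b^2).
$$
For each entry separately, choose $s$ such that this entry of $M_1e^{is}$ is real and nonpositive. It follows that
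$$
2|M_1|\le M_0+W+\sum_{|l|\ge2}|M_l| .
$$
Since $P\mathbf 1=\mathbf 1$ and $H\mathbf 1=0$, we have $M_0\mathbf 1=\mathbf 1$. Summing over each row and using (8), we obtain
$$
\|M_1\|\le\tfrac12+C(\theta+b^2). \tag{9}
$$

*Step 5: comparison with the Youden index.* By (3),
$$
\|e^{-is}e^{sH}r-r\|=\Big\|\int_0^se^{-iu}e^{uH}(Hr-ir)\,du\Big\|\le C\theta|s|e^{\theta|s|}.
$$
Integrating against $\varphi$ and using (7) gives $\|f_1(H)r\|\ge1-C\theta$.

Write $r=Py+\gamma\mathbf 1$ as in Lemma 1. Then $f_1(H)r=M_1y+\gamma f_1(0)\mathbf 1$, so (8) implies that $1\le\|M_1\|/\kappa+C\theta$. Combining this with (9) and (5), we conclude that
$$
\kappa-\tfrac12\le C(\theta+b^2)\le C(\varepsilon/b+b^2).\qquad∎
$$

### Proof of Theorem 2

The constants in this proof depend only on an upper bound for $\mu$. They are therefore absolute if $\kappa>1/2$.

Put $\sigma=\Gamma\zeta$, and let $A_t^+$ be the left inverse in (A1). Since $A_t\mathbf 1=\mathbf 1$, we have $A_t^+\mathbf 1=\mathbf 1$, and in particular $\Gamma\ge1$. For all $L\in\mathcal L$ and $h\in\mathcal H$,
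$$
\|L\widehat Q_t(h)-LA_tP_t(h)\|\le2\mu\sigma. \tag{10}
$$

**Period 0.** By Lemma 1, the matrix $P^{-1}A_0^+$ belongs to $\mathcal L$. Comparing $L_0$ with it and using (10), we see that $U=L_0A_0$ satisfies $\|UP-I\|\le C\sigma$. This is at most $1/2$ if the constant $c$ in (1) is small. Hence
$$
U\mathbf 1=\mathbf 1,\qquad \|U\|\le2\mu,\qquad \|U^{-1}\|\le2 .
$$

Fix $t\ge1$. For $L\in\mathcal L$, put $B_L=U^{-1}LA_t$, which has unit row sums. By (10), uniformly in $h,h'\in\mathcal H$,
$$
L\widehat Q_t(h)-I=U\big(B_LP_t(h)-P\big)+O(\sigma), \tag{11}
$$
$$
L\widehat Q_t(h)-L_0\widehat Q_0(h')=U\big(B_LP_t(h)-P_0(h')\big)+O(\sigma), \tag{12}
$$
where $O(\sigma)$ denotes a matrix of norm at most $C\sigma$. By (12), the objective of the alignment step and $d(B_L\mathcal C_t,\mathcal C_0)$ bound each other, up to a factor $C$ and an additive term $C\sigma$.

**One period.** Put $P'=P_t(h_{t-1})$. Suppose that $\tau\le1$ and
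$$
\|P'-P\|+\sigma\le c_1\tau. \tag{13}
$$
The matrix $L^*=UA_t^+$ belongs to $\mathcal L$ and has $B_{L^*}=I$. We fix $c_1\le1/(2\mu)$ so small that, by (11) and (13), $L^*$ is feasible in the alignment step. Comparing $L_t$ with $L^*$ shows that $B=B_{L_t}$ satisfies
$$
d(B\mathcal C_t,\mathcal C_0)\le C(\varepsilon_t+\sigma). \tag{14}
$$

The feasibility of $L_t$ and (11) give $\|BP'-P\|\le C\tau$, and therefore $\|(B-I)P'\|\le C\tau$. By (13), we have $\|(P')^{-1}\|\le2\mu$. Thus
$$
b=\|B-I\|\le C\tau=Cc_0\sqrt\Delta,
$$
with $C$ independent of $c_0$. For small $c_0$ we have $b\le1/2$, and (14) implies that
$$
d(B\mathcal C_0,\mathcal C_0)\le\|B\|\varepsilon_t+d(B\mathcal C_t,\mathcal C_0)\le C(\varepsilon_t+\sigma).
$$

Now apply Theorem 1. For $K\ge3$, it gives $\Delta b\le C(\varepsilon_t+\sigma)+Cb^3$, and we fix $c_0$ so small that the last term is at most $\Delta b/2$. For $K=2$, we use the second statement of the theorem. In both cases,
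$$
b\le C(\varepsilon_t+\sigma)/\Delta .
$$

Since $P\in\mathcal C_0$, inequality (14) gives $\inf_h\|BP_t(h)-P\|\le C(\varepsilon_t+\sigma)$. By (11), the retraining step then ensures that $\|BP_t(h_t)-P\|\le C(\varepsilon_t+\sigma)$. Consequently,
$$
\|P_t(h_t)-P\|\le\|B^{-1}\|\big(\|BP_t(h_t)-P\|+b\big)\le C(\varepsilon_t+\sigma)/\Delta. \tag{15}
$$

**Induction.** Inequality (15) holds trivially for $t=0$. If it holds for $t-1$, then (A2), (A3) and (1) give
$$
\|P_t(h_{t-1})-P\|+\sigma\le\eta+C(\varepsilon+\sigma)/\Delta\le Cc\sqrt\Delta .
$$
Having fixed $c_1$ and $c_0$, we choose $c$ so small that the right-hand side is at most $c_1\tau$. Then (13) holds in period $t$, and so does (15). This proves the first bound in (2).

**Base rates.** The true matrix $A_t$ is a candidate in the correction step, and
$$
\|A_t\widehat P-\widehat Q_t(h_t)\|\le\|\widehat P-P\|+\|P_t(h_t)-P\|+\zeta .
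$$
As $\|\widehat A_t-A_t\|\le2$, it follows that
$$
\|(\widehat A_t-A_t)P\|\le4\|\widehat P-P\|+2\|P_t(h_t)-P\|+3\sigma .
$$
Multiplying by $P^{-1}$ and using (15) proves the second bound. ∎

### Proof of Theorem 3

**A family of matrices.** For $w\in\mathbb C$, let $Z(w)$ be the direct sum of the identity matrix of order $K-3$ and the $3\times3$ matrix with entries
$$
\tfrac13\Big(1+2\operatorname{Re}\big(we^{2\pi i(k-j)/3}\big)\Big).
$$
It has unit row sums, and direct multiplication shows that $Z(1)=I$ and $Z(w)Z(w')=Z(ww')$. Since $\sum_{j=1}^3\cos^2(\phi+2\pi j/3)=3/2$ for every $\phi$, we have
$$
|w-w'|\le\|Z(w)-Z(w')\|\le2|w-w'|. \tag{16}
$$

The matrix $Z(w)$ is nonnegative exactly when $w$ lies in the triangle $\triangle$ whose vertices are the cube roots of unity. This triangle contains the disc of radius $1/2$ about the origin. In a direction $\phi$ with $|\phi|\le\pi/3$, it extends to the radius
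$$
\frac1{\cos\phi+\sqrt3\,|\sin\phi|}\ge1-2|\phi|. \tag{17}
$$

For $0<\kappa\le1$, the Youden index of $Z(\kappa)$ is $\kappa$. To see this, split a zero-sum vector $\delta$ into its part $\delta'$ on the $3\times3$ block and the remainder $\delta''$. Then $|\sum_k\delta'_k|\le\|\delta''\|_1$, so
$$
\|\delta Z(\kappa)\|_1\ge\kappa\|\delta'\|_1-(1-\kappa)\Big|\sum_k\delta'_k\Big|+\|\delta''\|_1\ge\kappa\|\delta\|_1 .
$$
Equality holds when $\delta''=0$.

**Two indistinguishable scenarios.** Let $F$ be a column of $K$ class distributions whose attainable set is $\{Z(w):w\in S\}$, where $\kappa\in S\subset\triangle$. Let $h_0$ have confusion matrix $Z(\kappa)$. Take numbers $w_0=1,w_1,w_2,\dots$ with $2/3\le|w_t|\le1$, such that the measures $Z(w_t)F$ are nonnegative. Consider the scenarios
$$
\text{I: }\ F_t=F,\ \ A_t=Z(w_t/2);\qquad\qquad \text{II: }\ F_t=Z(w_t)F,\ \ A_t=Z(1/2).
$$
In both, $A_t$ is stochastic, and (16) gives $\|A_t^{-1}\|\le1+4/|w_t|\le7$. Scenario I satisfies (A2) and (A3) trivially. By (16), Scenario II satisfies them if
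$$
2|w_{t+1}-w_t|\le\eta,\qquad 2\,d(w_tS,S)\le\varepsilon, \tag{18}
$$
where $d$ is now the Hausdorff distance in $\mathbb C$.

The scenarios coincide in period $0$ and have the same batch distributions $A_tF_t$ in every period. By the triangle inequality, every estimator therefore has an expected error in period $t$ of at least
$$
\tfrac12\|Z(w_t/2)-Z(1/2)\|\ge\tfrac14|w_t-1| \tag{19}
$$
in one of them.

Every countable set $S\subset\triangle$ can be realised with abstaining classifiers. Choose positive probabilities $q(w)$ on $S$, and put
$$
\mathcal X=S\times\{1,\dots,K\},\qquad F_k(w,j)=q(w)Z(w)_{kj}.
$$
For each $w\in S$, let $\mathcal H$ contain the classifier that maps $(w,j)$ to $1/q(w)$ times the $j$th basis vector and is zero elsewhere. Its confusion matrix is $Z(w)$. The measures $Z(w_t)F$ are nonnegative whenever $w_tS\subset\triangle$. We use this realisation in (a) and (b).

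**Part (a).** Let $m$ be the smallest odd multiple of $3$ with $m\ge4\pi/\eta$, so that $m\le19/\eta$. Put $w_t=e^{2\pi it/m}$ and $S=\{\kappa w_t:t\geq0\}$. Then $w_tS=S$, and (18) holds with $\varepsilon=0$.

The set $S$ is invariant under rotation through $2\pi/3$, and the smallest real part of its points is $-\kappa\cos(\pi/m)$. Hence $S\subset\triangle$ if $\kappa\cos(\pi/m)\le1/2$. That condition holds, because
$$
\frac1{2\cos(\pi/m)}\ge\frac12+\frac{\pi^2}{4m^2}\ge\frac12+\frac{\eta^2}{150}.
$$
At $t=m/3$, corresponding rows of the $3\times3$ blocks of the two base rate matrices are different permutations of $(\frac23,\frac16,\frac16)$. The left-hand side of (19) therefore equals $1/2$.

**Part (b).** Put $\Delta=\kappa-1/2$. Let $S^*$ be the star-shaped region that extends, in direction $\phi\in[-\pi,\pi]$, to the radius
$$
\varrho(\phi)=\tfrac12+\Delta\max\{0,1-4|\phi|\}.
$$
It contains $\kappa$. By (17) and $\Delta\le1/2$, it is contained in $\triangle$. Let $S$ be a countable dense subset of $S^*$ that contains $\kappa$.

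The function $\log\varrho$ is $8\Delta$-Lipschitz on the circle. For $u\ge0$ and $w(u)=e^{(i-8\Delta)u}$, it follows that
$$
e^{-16\Delta u}S^*\subset w(u)S^*\subset S^* .
$$
Thus $w(u)S\subset\triangle$ and $d(w(u)S,S)\le16\Delta u$.

Put $w_t=w(u_t)$, where $u_t$ increases from $0$ to $u^*=\min\{1,\varepsilon/(32\Delta)\}$ in sufficiently small steps and then stays constant. Then (18) holds, and $|w_t|\ge e^{-1/4}>2/3$. Since $|w(u^*)-1|\ge\sin u^*\ge u^*/2$, inequality (19) proves (b).

**Part (c).** Take $\mathcal X=\{1,\dots,K\}$ and $F=Z(2\kappa)$. For each $|w|\le1/2$, let $\mathcal H$ contain the classifier that draws its prediction at $x$ from row $x$ of $Z(w)$. Adding an independent uniform random number to the features makes these classifiers hard.

The set $S$ is now the disc of radius $\kappa$, which is invariant under rotations. By (17), the matrix $Z(e^{iu})F=Z(2\kappa e^{iu})$ is nonnegative for $0\le u\le\frac12-\kappa$. Put $w_t=e^{iu_t}$, where $u_t$ increases from $0$ to $\frac12-\kappa$ in sufficiently small steps and then stays constant. Then (18) holds with $\varepsilon=0$, and (19) proves (c). ∎
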